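# Distributed Nonlinear Placement for Multicluster Systems: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short, self-contained proof of the convergence theorem of Huang, Yang, Meng, Chen, and Ren for distributed nonlinear placement in a multicluster system. The followers are single integrators, the graphs are undirected and connected, the prescribed shapes are feasible, every cluster has a positive link weight, and the leaders have bounded velocities and accelerations. Each observer is compared with the equilibrium trajectory instead of the agent that it observes. One maximum argument and one energy inequality then carry convergence from each cluster to the next, and no follower's acceleration has to be estimated. The proof also weakens the gain conditions. The formation and averaging gains may be any positive numbers, and the signum gains of the observers need only exceed the leaders' velocity and acceleration bounds.**

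***Index Terms*—Distributed observer, maximum principle, multicluster system, Nash equilibrium (NE) seeking, nonlinear placement.**

## I. Introduction

Nonlinear placement asks where to put a set of linked points so that a cost depending on the link lengths is smallest. Facility location and circuit layout are the classical instances, and both can be treated centrally by convex optimization [1, Sec. 8.7]. When the points are the centers of moving groups of agents, the optimum changes with time and must be tracked from local information.

Games provide a natural language for such problems. Distributed NE seeking has been studied for multicluster games with time-invariant costs [2], [3] and for games with a moving equilibrium [4]. Huang *et al.* [5] formulated multicluster placement as a time-varying game. Their algorithm combines the signum observers of [6], [7] with the average tracking scheme of [8]. Their main theorem [5, Th. 1] states that, for suitable gains, the agents converge to the NE and that this NE solves the placement problem.

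The proof in [5] is the only one known to us. It uses Gershgorin's theorem to invert a modified Laplacian, a variational inequality theorem to obtain the NE, and [7, Th. 3.1] to handle the observers. A centralized algorithm is analyzed first, and the distributed one is treated as a perturbation of it, to be dominated by a large averaging gain. The induction over clusters must also carry bounds on the followers' accelerations, because these bounds determine the observer gains at the next stage.

The contributions of this article are as follows.

1) We prove the theorem of [5] without any of these ingredients. The key point is that a signum observer does not need a regular input: it suffices that the input approach a signal with a small enough Lipschitz constant. The equilibrium trajectory and its derivative are such signals, since the equilibrium is a fixed convex combination of the leaders plus a constant.
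2) Under the assumptions of [5], restated in Section III, the proof gives more. The two-sided restriction on the formation gain is removed, and every positive averaging gain works. The observer thresholds are the leaders' velocity and acceleration bounds, whatever the initial state. The velocities converge as well as the positions.

The algorithm, the induction over clusters, and the quadratic function in Lemma 3 are due to [5]. Following the extreme values of the states is a standard device for signum protocols (see, e.g., [6], [9]), and passing vanishing errors along a cascade is the usual input-to-state stability reasoning [10]. What we add is the comparison of the observers with the equilibrium, and coordinates in which the energy estimate needs no gain condition. Apart from the existence of Filippov solutions, only calculus and basic facts about the Laplacian are used.

Section II fixes notation and Section III states the problem. Section IV contains the proof, Section V gives two examples, and Section VI concludes.

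## II. Preliminaries

### A. Notation

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$, and $\mathbf 1$ is the all-ones vector. The function $\operatorname{sgn}$ acts componentwise. All limits are taken as $t\to\infty$.

### B. Graph Theory

An undirected graph with symmetric weights $a_{ij}\ge0$, $a_{ii}=0$, has the Laplacian $L$ given by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. It satisfies
$$\mathbf 1^{\mathrm T}L=0,\qquad x^{\mathrm T}Lx=\tfrac12\sum_{i,j}a_{ij}(x_i-x_j)^2 .$$
For a connected graph, $x^{\mathrm T}Lx=0$ therefore holds exactly when $x$ is a multiple of $\mathbf 1$. The set of neighbors of node $p$ is $\mathcal N_p$.

### C. A Scalar Convergence Test

*Lemma 1:* Let $W:[0,\infty)\to\mathbb R$ be locally absolutely continuous. Suppose that for each $\varepsilon>0$ there are $T,\mu>0$ such that $\dot W(t)\le-\mu$ for almost all $t>T$ with $W(t)>\varepsilon$. Then $\limsup W\le0$.

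*Proof:* If $W$ stayed above $\varepsilon$ after $T$, it would tend to $-\infty$, which is absurd. So $W\le\varepsilon$ at some time after $T$. It cannot exceed $\varepsilon$ later, because it decreases on every subsequent interval on which $W>\varepsilon$. ■

## III. Distributed Nonlinear Placement Problem

We recall the setting of [5]. There are $n_0$ leaders with trajectories $q_r^0(t)\in\mathbb R^m$ and $\varrho$ clusters of followers. Cluster $k$ has $n_k$ members, with dynamics
$$\dot q_i^k=\tau_i^k,\qquad i=1,\dots,n_k,\quad k=1,\dots,\varrho, \tag{1}$$
and center $\mathcal Z^k=\frac1{n_k}\sum_i q_i^k$. Its members communicate over a graph $\mathcal G^k$ with weights $a_{ij}^k$ and Laplacian $L^k$. The graph of all followers is $\mathcal G^f$, and the graph of all followers together with leader $r$ is $\mathcal G^{f+r}$.

Let link weights $\omega_{sk},\omega_{rk}^0\ge0$ and constant displacements $d_{ij}^k$ be given. At each time, cluster $k$ is to be placed, given the leaders and the clusters before it, so as to
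$$\text{minimize}\quad \sum_{s=1}^{k-1}\omega_{sk}\|\mathcal Z^s-\mathcal Z^k\|^2+\sum_{r=1}^{n_0}\omega_{rk}^0\|q_r^0(t)-\mathcal Z^k\|^2 \tag{2a}$$
$$\text{subject to}\quad q_i^k-q_j^k=d_{ij}^k,\qquad i,j=1,\dots,n_k. \tag{2b}$$

*Assumption 1:* All the graphs $\mathcal G^k$, $\mathcal G^f$, and $\mathcal G^{f+r}$ are undirected and connected.

*Assumption 2:* For each $k$, the constraints (2b) have a solution.

*Assumption 3:* The bounds
$$B_1=\max_r\sup_{t\ge0}\|\dot q_r^0(t)\|_\infty,\qquad B_2=\max_r\sup_{t\ge0}\|\ddot q_r^0(t)\|_\infty$$
are finite. For each $k$, at least one weight in (2a) is positive.

These are the assumptions of [5], except that two positive weights per cluster are required there.

## IV. Main Results

### A. Equivalence to Distributed NE Seeking

Put $\varpi_k=(\sum_{s<k}\omega_{sk}+\sum_r\omega_{rk}^0)^{-1}$. For a family $z=(z_j^l)$ indexed by the agents, define
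$$\mathcal M_k(z)=\varpi_k\Bigg(\sum_{s=1}^{k-1}\frac{\omega_{sk}}{n_s}\sum_{j=1}^{n_s}z_j^s+\sum_{r=1}^{n_0}\omega_{rk}^0z_r^0\Bigg).$$
This is a fixed convex combination of the entries $z_j^l$ with $l<k$. In the game of [5], follower $i$ of cluster $k$ chooses $q_i^k$ to minimize
$$J_i^k=\Bigg\|g_k\sum_{\rho=1}^{n_k}\big(q_\rho^k-\mathcal M_k(q)\big)\Bigg\|^2+\Bigg(\sum_j a_{ij}^k\Bigg)^{-1}\Bigg\|\sum_j a_{ij}^k\big(q_i^k-q_j^k-d_{ij}^k\big)\Bigg\|^2, \tag{3}$$
where $g_k>0$ is the formation gain. The second term is absent if $n_k=1$. An NE is a profile at which every follower minimizes its cost, given the positions of the others.

By Assumption 2, we may take a solution $(b_i^k)$ of (2b) and translate it so that $\sum_i b_i^k=0$. Define recursively
$$\tilde q_r^0=q_r^0,\qquad c^k=\mathcal M_k(\tilde q),\qquad \tilde q_i^k=c^k+b_i^k. \tag{4}$$

*Proposition 1:* Under Assumptions 1–3, $\tilde q(t)$ is the unique solution of (2) and, for any $g_k>0$, the unique NE of (3). Every coordinate of $\tilde q_i^k$ is $B_1$-Lipschitz in $t$, and every coordinate of $\dot{\tilde q}_i^k$ is $B_2$-Lipschitz.

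*Proof:* Constraint (2b) says that $q_i^k=\mathcal Z^k+b_i^k$, and the unique minimizer of (2a) is the weighted mean $\mathcal Z^k=\mathcal M_k(q)$. This is the recursion (4). By the same recursion, each $\tilde q_i^k$ is a fixed convex combination of the leaders plus a constant, which gives the Lipschitz bounds.

All costs (3) are nonnegative and vanish at $\tilde q$, so $\tilde q$ is an NE. Conversely, let $q$ be an NE that agrees with $\tilde q$ on the clusters before $k$. Fix a coordinate of $\mathbb R^m$, and in that coordinate put $x_i=q_i^k-\tilde q_i^k$. Stationarity of $J_i^k$ in $q_i^k$ reads
$$g_k^2\,\mathbf 1^{\mathrm T}x+(L^kx)_i=0.$$
Multiplying by $x_i$ and summing gives $g_k^2(\mathbf 1^{\mathrm T}x)^2+x^{\mathrm T}L^kx=0$, so $x=0$. Induction on $k$ yields $q=\tilde q$. ■

### B. Distributed NE-Seeking Algorithm

The algorithm uses many copies of one observer. On a graph with a distinguished node $o$, which holds an input $z_o(t)$, the *observer with gains* $(\alpha,\beta)$ is
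$$\dot z_p=-\alpha h_p-\beta\operatorname{sgn}h_p,\qquad h_p=\sum_{p'\in\mathcal N_p}(z_p-z_{p'}),\qquad p\ne o. \tag{5}$$
Each agent $q_j^l$ with $0\le l<\varrho$ is the node $o$ of two such observers. They run on $\mathcal G^{f+j}$ if $l=0$ and on $\mathcal G^f$ otherwise.

- The position observer has input $q_j^l$ and gains $(\gamma_j^l,\delta_j^l)$. Its value at follower $i$ of cluster $k$ is $\hat q_{i,j}^{k,l}$.
- The velocity observer has input $\dot q_j^l$ and gains $(\alpha_j^l,\beta_j^l)$. Its value at that follower is $\hat\theta_{i,j}^{k,l}$.

Write $\hat q_i^k=(\hat q_{i,j}^{k,l})_{l,j}$ and $\hat\theta_i^k=(\hat\theta_{i,j}^{k,l})_{l,j}$ for the estimates held by this follower. The controller is
$$\tau_i^k=g_kn_k\big(\mathcal M_k(\hat q_i^k)-\eta_i^k\big)+\mathcal M_k(\hat\theta_i^k)-\sum_j a_{ij}^k\big(q_i^k-q_j^k-d_{ij}^k\big), \tag{6a}$$
$$\dot\xi_i^k=\varsigma_k\sum_j a_{ij}^k\operatorname{sgn}(\eta_j^k-\eta_i^k),\qquad \eta_i^k=\xi_i^k+q_i^k,\qquad \xi_i^k(0)=0, \tag{6b}$$
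where $\varsigma_k$ is the averaging gain. Equations (5) and (6) are exactly the algorithm [5, eq. (12)].

*Remark 1 (Solutions):* A solution is a locally absolutely continuous trajectory satisfying the equations almost everywhere. Each occurrence of $\operatorname{sgn}0$ may take any value in $[-1,1]$, with opposite values at the two ends of an edge in (6b). This includes all Filippov solutions.

By (6a), $\tau_i^k$ is an affine function of the state plus a continuous function of time. Hence $q_i^k$ is continuously differentiable, and the inputs $\dot q_j^l=\tau_j^l$ create no algebraic loop. The closed-loop right-hand side is measurable and grows at most linearly in the state, locally uniformly in $t$. For such systems, Filippov solutions exist from every initial state and extend to $[0,\infty)$ [11, Sec. 7].

Two lemmas are needed. The first makes no regularity assumption on the observer's input.

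*Lemma 2:* Consider the scalar observer (5) on an undirected connected graph, with $\alpha\ge0$. Let $\psi$ be $B$-Lipschitz with $B<\beta$. If $z_o-\psi\to0$, then $z_p-\psi\to0$ for every $p$.

*Proof:* The function $W=\max_{p\ne o}(z_p-\psi)$ is locally absolutely continuous. Given $\varepsilon>0$, choose $T$ such that $z_o-\psi\le\varepsilon$ after $T$. Consider a time $t>T$ with $W(t)>\varepsilon$. After discarding a null set, we may assume that (5) holds at $t$ and that $W$ and $\psi$ are differentiable there.

The largest of the values $z_p(t)$ is not attained at $o$. By connectivity, some node $p$ that attains it has a neighbor that does not. Then $h_p>0$, and so $\dot z_p\le-\beta$. The nonnegative function $W-(z_p-\psi)$ vanishes at $t$, so its derivative there is zero. Thus
$$\dot W=\dot z_p-\dot\psi\le-(\beta-B).$$
Lemma 1 gives $\limsup W\le0$. The same argument applied to $-z$ and $-\psi$ gives the lower bound. ■

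*Lemma 3:* Let $L$ be the Laplacian of an undirected connected graph with weights $a_{ij}$, and let $\kappa,\varsigma>0$. Suppose that $\mathbf 1^{\mathrm T}x=\mathbf 1^{\mathrm T}y$ at all times and that, in the sense of Remark 1,
$$\dot x=u-Lx-\kappa y,\qquad \dot y_i=\dot x_i+\varsigma\sum_j a_{ij}\operatorname{sgn}(y_j-y_i). \tag{7}$$
If $u\to0$, then $x\to0$ and $y\to0$.

*Proof:* Put
$$w=Lx+\kappa y,\qquad V=x^{\mathrm T}Lx+\kappa\|y\|^2,\qquad D=\|w\|^2+\kappa\varsigma\sum_{i,j}a_{ij}|y_i-y_j|.$$
Differentiating and pairing the two ends of each edge gives, almost everywhere,
$$\dot V=2w^{\mathrm T}(u-w)-\kappa\varsigma\sum_{i,j}a_{ij}|y_i-y_j|\le\|u\|^2-D. \tag{8}$$

On the subspace $S=\{(x,y):\mathbf 1^{\mathrm T}x=\mathbf 1^{\mathrm T}y\}$, both $V$ and $D$ vanish only at the origin. Indeed, $V=0$ forces $y=0$ and makes $x$ a multiple of $\mathbf 1$ with zero sum. If $D=0$, then $y$ is a multiple of $\mathbf 1$ and $\kappa\mathbf 1^{\mathrm T}y=\mathbf 1^{\mathrm T}w=0$. Hence $y=0$, $Lx=0$, and $V=0$.

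Consequently, for each $\varepsilon>0$, $D$ has a positive minimum $2\mu$ on the ellipsoid $S\cap\{V=\varepsilon\}$. Since $D$ increases along rays from the origin, $D\ge2\mu$ on $S\cap\{V\ge\varepsilon\}$. Once $\|u\|^2\le\mu$ for good, (8) gives $\dot V\le-\mu$ almost everywhere on $\{V>\varepsilon\}$. By Lemma 1, $V\to0$. ■

*Theorem 1:* Let Assumptions 1–3 hold, and let the gains satisfy
$$g_k>0,\qquad \varsigma_k>0,\qquad \alpha_j^l,\gamma_j^l\ge0,\qquad \delta_j^l>B_1,\qquad \beta_j^l>B_2. \tag{9}$$
Then, for all initial positions and estimates, every solution of (1), (5), and (6) satisfies
$$q_i^k-\tilde q_i^k\to0,\qquad \dot q_i^k-\dot{\tilde q}_i^k\to0 \tag{10}$$
for all $k$ and $i$. Here $\tilde q$ is the unique NE of game (3) and the unique solution of problem (2).

*Proof:* The last statement is Proposition 1. The closed loop acts on each coordinate separately, so take $m=1$. We prove (10) by induction on $k$. It is trivial for the leaders, $k=0$.

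Suppose that it holds for all $l<k$. Apply Lemma 2 to the position observer of $q_j^l$ with $\psi=\tilde q_j^l$, and to its velocity observer with $\psi=\dot{\tilde q}_j^l$. The inputs approach these signals by the induction hypothesis, and Proposition 1 and (9) supply the Lipschitz condition. Therefore
$$\hat q_{i,j}^{k,l}-\tilde q_j^l\to0,\qquad \hat\theta_{i,j}^{k,l}-\dot{\tilde q}_j^l\to0,\qquad l<k. \tag{11}$$
With $\kappa=g_kn_k$, set
$$x_i=q_i^k-\tilde q_i^k,\qquad y_i=\eta_i^k-c^k,\qquad u_i=\kappa\big(\mathcal M_k(\hat q_i^k)-c^k\big)+\mathcal M_k(\hat\theta_i^k)-\dot c^k.$$
Since $c^k=\mathcal M_k(\tilde q)$ and $\dot c^k=\mathcal M_k(\dot{\tilde q})$, (11) gives $u\to0$.

We have $\dot{\tilde q}_i^k=\dot c^k$ and $q_i^k-q_j^k-d_{ij}^k=x_i-x_j$, so (6a) is the first equation of (7) with $L=L^k$. We also have $y_i-x_i=\xi_i^k+b_i^k$, so (6b) is the second, with $\varsigma=\varsigma_k$. Summing (6b) over $i$ shows that $\sum_i\xi_i^k$ remains zero, whence $\mathbf 1^{\mathrm T}x=\mathbf 1^{\mathrm T}y$.

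Lemma 3 now gives $x,y\to0$, and then $\dot x=u-L^kx-\kappa y\to0$. This is (10) for cluster $k$. ■

*Remark 2:* Theorem 1 of [5] asserts the first limit in (10) for suitable gains above some positive thresholds $\bar\beta_j^l,\bar\delta_j^l,\bar\varsigma_k$, under the additional condition
$$\max_{i,j}a_{ij}^k\le g_k<\frac{2}{n_k-1}\min_i\sum_j a_{ij}^k. \tag{12}$$
It follows from Theorem 1 on taking $\bar\beta_j^l=B_2+1$, $\bar\delta_j^l=B_1+1$, and any $\bar\varsigma_k>0$. Observer gains that strictly exceed the derivative bounds of the observed agent itself (cf. [5, Remark 12]) are covered too: apply Lemma 2 with $\psi=z_o$, and (11) follows again from the induction hypothesis. For the first cluster, the function $V$ in Lemma 3 is $2g_1n_1$ times the Lyapunov function of [5], written in different coordinates.

*Remark 3:* The proof also controls the internal states. It gives $\xi_i^k\to-b_i^k$, and Lemma 2 yields the limits (11) at every node of every observer. Thus $\xi$ and $\hat\theta$ are bounded, and $\hat q$ is bounded whenever the leaders' positions are.

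## V. Examples

*Example 1 (Sparse clusters):* Suppose that $n_k\ge3$ and that some node of $\mathcal G^k$ has only one neighbor, as in a path or a star. The right-hand side of (12) is then at most $\max_{i,j}a_{ij}^k$, so no $g_k$ satisfies (12). Under Assumptions 1–3, Theorem 1 applies to such a cluster with any $g_k>0$.

*Example 2 (The inequality $\delta_j^l>B_1$ must be strict):* Take $m=\varrho=1$ and $q_r^0(t)=t+r$, so that $B_1=1$ and $B_2=0$. Choose $\gamma_r^0=0$ and $\delta_r^0=1$, with the other gains as in (9). Start every position estimate of leader $r$ at $r-1$.

These estimates move with speed at most one, so they never exceed $q_r^0(t)-1$. The velocity estimates converge by Lemma 2, and hence $\limsup u_i\le-\kappa$. Averaging the first equation of (7) gives $\dot{\bar x}=-\kappa\bar x+\bar u$, where a bar denotes the mean over the cluster. Therefore $\limsup\bar x\le-1$, and the cluster does not converge to the NE.

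## VI. Conclusion

The convergence theorem of [5] follows from two facts. A signum observer follows any sufficiently slow signal that its input approaches, and a cluster converges whenever its estimation errors vanish. Taking the equilibrium trajectory as the slow signal joins these facts into a short induction and gives the explicit gain conditions (9). The argument uses the symmetry of the cluster graphs and the constancy of the link weights, so directed clusters and time-varying weights would need further work.
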